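# A SHORT PROOF OF FINITE TERMINATION FOR YUAN'S STEPSIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan (2006) found a stepsize which, placed between two exact line searches, makes the steepest descent method minimize a strictly convex quadratic of two variables in at most three iterations. We prove this theorem by evaluating two inner products and factoring a scalar quadratic. The proof needs no coordinates, determinants or diagonalization. Its only use of the dimension is that three nonzero vectors in a plane cannot be mutually orthogonal. For strictly convex quadratics in any dimension, the same computation characterizes the starting points from which three iterations suffice. A short proof of monotone linear convergence on such quadratics is also included.

*Mathematics subject classification:* 65K05, 65F10.
*Key words:* Steepest descent, Yuan's stepsize, Finite termination, Convex quadratic.

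## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)=c^Tx+\tfrac12x^THx, \tag{1.1}$$

where $H$ is symmetric and positive definite. With $g_k=\nabla f(x_k)$, the steepest descent method of Cauchy (1847) produces

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_{k+1}=(I-\alpha_kH)g_k. \tag{1.2}$$

For $g_k\ne0$, an exact line search gives the stepsize

$$\alpha_k^*=\frac{\|g_k\|^2}{g_k^THg_k}, \tag{1.3}$$

and this choice makes $g_{k+1}$ orthogonal to $g_k$. Here $\|\cdot\|$ is the Euclidean norm.

If (1.3) is used throughout, the iterates generally zigzag and progress can be slow; see Akaike (1959) and Forsythe (1968). The stepsizes of Barzilai and Borwein (1988) are often much faster, but they may increase $f$. Yuan (2006) kept monotonicity by alternating (1.3) with

$$\alpha_k^Y=\frac{2}{\sqrt{(1/\alpha_{k-1}^*-1/\alpha_k^*)^2+4\|g_k\|^2/\|s_{k-1}\|^2}+1/\alpha_{k-1}^*+1/\alpha_k^*}, \tag{1.4}$$

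where $s_{k-1}=x_k-x_{k-1}$. His main theorem says that for $n=2$ the stepsizes $\alpha_1^*,\alpha_2^Y,\alpha_3^*$ reach the minimizer from every starting point. He proved it by writing $f$ in new coordinates, solving for the minimizer, and requiring the last search direction to point at it. Variants of the method were studied by Dai and Yuan (2005).

The shortest earlier argument known to us goes through eigenvalues. One writes the matrix of $H$ in the basis $g_1/\|g_1\|,\ g_2/\|g_2\|$ and finds from its characteristic determinant that $1/\alpha_2^Y$ is an eigenvalue of $H$. One then passes to a basis of eigenvectors, where the second step is seen to remove one component of the gradient. Thus $g_3$ is an eigenvector, and an exact line search finishes. Zhou, Gu and Yuan (2026, Appendix B.1) give this interpretation of (1.4) and relate it to the Ritz values of Fletcher (2012). Huang, Dai and Liu (2021, Theorems 2.1 and 2.3) prove termination for a family of stepsizes containing (1.4), also by diagonalizing $H$. Xie, Liu, Sun and Yuan (2026) use eigenvalues in the same way in three dimensions.

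We keep the last step of that argument, the line search along an eigenvector, and replace the rest by a single identity for $g_3$. The identity involves the vector produced by the three-term recurrence of Lanczos (1950), but no result about that recurrence is needed. The proof and its consequences are in the next section. Section 3 works through an example, and Section 4 compares the proofs.

## 2. A Short Proof

Let $n=2$, and take the stepsizes $\alpha_1^*,\ \alpha_2=\alpha_2^Y,\ \alpha_3^*$. We may assume that $g_1,g_2,g_3$ are nonzero, since otherwise the minimizer has already been found. Put

$$s=s_1,\qquad a=1/\alpha_1^*,\qquad b=1/\alpha_2^*,\qquad \gamma=\|g_2\|^2/\|s\|^2 .$$

By the quadratic formula, (1.4) says that $\mu=1/\alpha_2$ is a root of $(t-a)(t-b)-\gamma$. Calling the other root $\nu$, we have

$$(t-\nu)(t-\mu)=(t-a)(t-b)-\gamma. \tag{2.1}$$

Since $g_2=g_1+Hs$ and $g_1=-as$, and since the first line search is exact,

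$$g_2=(H-aI)s,\qquad g_2^Ts=0. \tag{2.2}$$

Hence the vector $r=(H-bI)g_2-\gamma s$ satisfies

$$r^Tg_2=g_2^THg_2-b\|g_2\|^2=0,\qquad r^Ts=g_2^THs-\gamma\|s\|^2=\|g_2\|^2-\|g_2\|^2=0. \tag{2.3}$$

In the plane, a vector orthogonal to the two nonzero orthogonal vectors $s$ and $g_2$ must vanish, so $r=0$. Now $g_3=-\alpha_2(H-\mu I)g_2$, and (2.1) and (2.2) give

$$(H-\nu I)g_3=-\alpha_2\big[(H-aI)(H-bI)g_2-\gamma g_2\big]=-\alpha_2(H-aI)\,r. \tag{2.4}$$

Therefore $Hg_3=\nu g_3$. By (1.3) we get $\alpha_3^*=1/\nu$, and so $g_4=g_3-Hg_3/\nu=0$. This completes the proof. ∎

In any dimension, the method whose first three steps we have just examined reads as follows.

**Algorithm 2.1** (Yuan, 2006).

*Step 1.* Choose $x_1\in\mathbb R^n$ and let $k=1$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* Take $\alpha_k=\alpha_k^*$ for odd $k$ and $\alpha_k=\alpha_k^Y$ for even $k$.

*Step 4.* Let $x_{k+1}=x_k-\alpha_kg_k$, increase $k$ by one, and return to Step 2.

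What we have proved is Theorem 2.1 of Yuan (2006).

**Theorem 2.1.** *Let $f$ be a strictly convex quadratic on $\mathbb R^2$. From every starting point, Algorithm 2.1 reaches $g_k=0$ for some $k\le4$.*

The remainder of this section is not needed for that theorem. First we observe that (2.1)–(2.4) hold for every $n$ whenever $g_1$ and $g_2$ are nonzero, because the dimension was used only to obtain $r=0$. By (2.3), $r$ is the component of $Hg_2$ orthogonal to $\operatorname{span}\{g_1,g_2\}$. If this component vanishes, the argument above applies unchanged.

The converse is also true. From (2.2) we have

$$s^Tg_3=-\alpha_2\,s^THg_2=-\alpha_2\|g_2\|^2\ne0, \tag{2.5}$$

so $g_3\neq0$. Suppose that $g_4=0$. Then $Hg_3=\lambda g_3$ with $\lambda=1/\alpha_3^*$. Multiplying (2.4) by $s^T$ gives

$$(\lambda-\nu)\,s^Tg_3=-\alpha_2\,g_2^Tr=0,$$

so $\lambda=\nu$. Thus (2.4) reduces to $Hr=ar$, and (2.3) yields

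$$\|r\|^2=r^THg_2=a\,r^Tg_2=0 .$$

This establishes the following statement.

**Theorem 2.2.** *Let Algorithm 2.1 be applied to a strictly convex quadratic on $\mathbb R^n$, and suppose that $g_1\ne0$ and $g_2\ne0$. Then $g_3\ne0$, and $g_4=0$ if and only if $Hg_2\in\operatorname{span}\{g_1,g_2\}$.*

In particular, in the plane the method takes exactly three iterations unless it stops within the first.

For completeness we also prove Yuan's second result, on convergence in $n$ dimensions. Let $\lambda_1$ and $\lambda_n$ be the largest and smallest eigenvalues of $H$, and let $x^*$ be the minimizer. We have $a,b\le\lambda_1$. Also $\sqrt\gamma\le\lambda_1$, because $\|g_2\|^2=g_2^THs\le\lambda_1\|g_2\|\|s\|$. The square root in (1.4) lies between $|a-b|$ and $|a-b|+2\sqrt\gamma$, so

$$b\le\mu\le\max(a,b)+\sqrt\gamma\le2\lambda_1 .$$

The same reasoning applies at every even iteration, and $\alpha_k=\alpha_k^*\ge1/\lambda_1$ at every odd one. Hence $1/(2\lambda_1)\le\alpha_k\le\alpha_k^*$ whenever $g_k\ne0$. Using $f(x_k)-f(x^*)=\frac12g_k^TH^{-1}g_k\le\|g_k\|^2/(2\lambda_n)$, we obtain

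$$f(x_k)-f(x_{k+1})=\alpha_k\Big(1-\frac{\alpha_k}{2\alpha_k^*}\Big)\|g_k\|^2\ge\frac{\|g_k\|^2}{4\lambda_1}\ge\frac{\lambda_n}{2\lambda_1}\big(f(x_k)-f(x^*)\big). \tag{2.6}$$

Since $2(f(x)-f(x^*))=\|x-x^*\|_H^2$, where $\|v\|_H^2=v^THv$, this gives Theorem 2.2 of Yuan (2006) with an explicit rate.

**Theorem 2.3.** *Let Algorithm 2.1 be applied to a strictly convex quadratic on $\mathbb R^n$. Whenever $g_k\ne0$, we have $f(x_{k+1})<f(x_k)$ and*

$$\|x_{k+1}-x^*\|_H^2\le\Big(1-\frac{\lambda_n}{2\lambda_1}\Big)\|x_k-x^*\|_H^2 .$$

*Thus the iterates either reach $x^*$ or converge to it linearly.*

Positive definiteness is the standing assumption in Yuan's analysis, but singular convex quadratics require no further argument provided that they have a minimizer. In that case all gradients lie in the range of $H$, so the iterates stay in $x_1+\operatorname{range}(H)$. On this affine space $f$ is strictly convex, and the results above apply to its restriction.

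## 3. A Numerical Example

The following example can be checked by hand. Let

$$H=\begin{pmatrix}5&-2&0\\-2&2&\varepsilon\\0&\varepsilon&1\end{pmatrix},\qquad c=\begin{pmatrix}5\\0\\0\end{pmatrix},\qquad x_1=0,$$

where $|\varepsilon|\le1$, so that $H$ is positive definite. Then $s=(-1,0,0)^T$ and $g_2=(0,2,0)^T$. This gives $a=5$, $b=2$ and $\gamma=4$, and the roots in (2.1) are $\mu=6$ and $\nu=1$. Furthermore,

$$r=(0,0,2\varepsilon)^T,\qquad g_3=\tfrac13(2,4,-\varepsilon)^T,$$

and both sides of (2.4) equal $\frac13(0,-\varepsilon^2,4\varepsilon)^T$.

For $\varepsilon=0$ the iteration stays in a plane, and the stepsizes $\frac15,\frac16,1$ lead to the minimizer $x_4=(-\frac53,-\frac53,0)^T$. For $\varepsilon\ne0$ the first two stepsizes are unchanged, but $r\neq0$, so $g_4\ne0$ by Theorem 2.2.

## 4. Discussion

We have obtained Yuan's termination theorem from the two inner products (2.3) and the factorization (2.1). Unlike the original proof, ours does not compute the minimizer or solve a parallelism condition.

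The eigenvalue argument described in the introduction is already short, and it shares with ours the polynomial (2.1) and the value of $g_2^THs$. It must, however, represent $H$ in a new basis, identify (2.1) as the characteristic polynomial, and then invoke the spectral theorem or the Cayley–Hamilton theorem to reach $g_3$. All three steps are absent here. We never need to know that $1/\alpha_2^Y$ is an eigenvalue of $H$, because the polynomial is applied directly to $g_2$.

The relation $r=0$ is itself classical. It can be written as $(I-\alpha_2^*H)g_2=-\alpha_2^*\gamma s$, which says that in the plane two exact line searches return a gradient parallel to $g_1$. This is the zigzag whose asymptotic form was studied by Akaike and Forsythe. Xie, Liu, Sun and Yuan (2026, Theorem 2.2) also note that their three-dimensional stepsize reduces to (1.4) when these two gradients are parallel. The point of (2.4) is that factoring the zigzag relation already proves termination.
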